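# The contamination weight of the semi-hierarchical Dirichlet process and its posterior limit with many populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The base measure of the semi-hierarchical Dirichlet process mixes a fixed diffuse distribution $G_0$, with weight $\kappa$, and a Dirichlet process. We ask what the posterior of $\kappa$ converges to as the number $I$ of populations grows. We consider Gaussian location mixtures with known variance, populations of fixed size with separate mixing measures, and baseline measures with continuous positive densities on an interval or a square. If the true base measure is $P_0$, all weights between zero and $\kappa^*=\max\{\kappa:\kappa G_0\le P_0\}$ are compatible with the data. On an interval, we prove that the posterior nevertheless concentrates at $\kappa^*$, for every $P_0$. The log Bayes factor between two weights below $\kappa^*$ grows like $\log I/\log\log I$, with a constant given by a Szegő integral. On a square the conclusion fails. For almost every member of an explicit family of baselines $G_0$, we construct true base measures under which the posterior concentrates, at a polynomial rate, on a prescribed weight strictly below $\kappa^*$.

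## 1 Introduction

Nonparametric priors for grouped data often contain a scalar parameter that regulates how much the groups have in common. It is usual to give this parameter a prior and let the data decide its value. Our focus is on what the data actually decide in the semi-hierarchical Dirichlet process (semi-HDP) of Beraha, Guglielmi and Quintana (2021).

Under this prior, the mixing measures of $I$ populations are conditionally independent Dirichlet processes (DPs) centered at
$$\widetilde P=\kappa G_0+(1-\kappa)\widetilde G ,$$
where $G_0$ is fixed and diffuse, $\widetilde G$ is a DP, and $\kappa$ has a Beta prior. The value $\kappa=0$ gives the hierarchical DP (HDP) of Teh et al. (2006), and $\kappa=1$ gives independent DPs. In the food court metaphor of Beraha et al., $\kappa$ is the probability that a new table is private to its restaurant.

Suppose that the populations are generated from some base measure $P_0$. There are three plausible limits for the posterior of $\kappa$. It could concentrate at the mass of the diffuse part of $P_0$, which is the true probability that a dish is never shared. It could concentrate at the largest $\kappa^*$ such that $\kappa^*G_0\le P_0$. Or it could remain spread over $[0,\kappa^*]$, because for each such $\kappa$ the DP can approximate the remainder $P_0-\kappa G_0$. The first two candidates agree almost surely under the prior, so the consistency theorem of Doob (1949) does not decide the matter.

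Several lines of work bear on this question. Camerlenghi, Corradin and Ongaro (2024) study random measures of the same form as $\widetilde P$. They show that in a directly observed sample the proportion of singletons converges to the contamination weight. In a mixture model the ties are hidden, and this statistic is not available. Nguyen (2016) studies posterior concentration of the HDP base measure in transportation metrics, and Ascolani (2026) gives a fine description of the posterior mixing measure of a DP mixture when the truth is a finite mixture. Weak convergence of $\widetilde P$, however, only excludes weights above $\kappa^*$, and for finite mixtures $\kappa^*=0$.

In two-component mixtures with one known component, $\kappa^*$ is the customary frequentist target (Genovese and Wasserman, 2004; Patra and Sen, 2016). Ghosal, Roy and Tang (2008) obtain Bayesian consistency for a model of this type in which the unknown component is shape-restricted. Without restrictions the weight is only partially identified. The usual conclusion in such problems is that the posterior stays spread over the identified set, in a way that depends on the prior (Poirier, 1998; Moon and Schorfheide, 2012). Overfitted finite mixtures are a well-known exception, in which a dimension count selects among equivalent weights (Rousseau and Mengersen, 2011). We are not aware of a result on the posterior weight of a diffuse component competing with an unrestricted DP.

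We make three contributions, all for Gaussian location kernels and under the assumptions of Section 2.1. First, we determine, up to a factor $e^{o(k)}$, the joint density of the first $2k-1$ moments of a DP on an interval, near the moments of any measure that dominates a multiple of Lebesgue measure. Exact results on a fixed number of DP means go back to Cifarelli and Regazzini (1990); see also Regazzini, Guglielmi and Di Nunno (2002). Here the number of means must diverge.

Second, we answer the question on an interval. The posterior concentrates at $\kappa^*$, with no condition on $P_0$, and we compute the first-order asymptotics of the log Bayes factor between any two smaller weights.

Third, we show that this answer depends on the dimension. On a square, the posterior can concentrate at a weight strictly inside the identified set. This happens in our examples because, at that weight, the remainder has a cubature formula with unusually few nodes.

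Section 2 describes the model and the identified set. Sections 3 and 4 treat the interval and the square, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 The Contamination Weight as a Partially Identified Parameter

### 2.1 The Model

Let $\Theta=[-1,1]^d$ with $d\in\{1,2\}$. Fix an integer $N\ge1$ and $\alpha,\gamma,\sigma>0$. We observe $\mathbf y_i=(y_{i1},\dots,y_{iN})$ for $i=1,\dots,I$, and fit the model
$$
\begin{aligned}
y_{ij}\mid F_i&\overset{\rm ind}{\sim}\int_\Theta \mathcal N(\cdot\mid\theta,\sigma^2\mathrm{Id})\,F_i(d\theta), &\qquad F_1,\dots,F_I\mid\widetilde P&\overset{\rm iid}{\sim}\mathcal D_{\alpha\widetilde P},\\
\widetilde P&=\kappa G_0+(1-\kappa)\widetilde G, &\qquad \widetilde G\sim\mathcal D_{\gamma G_{00}},\quad \kappa&\sim Beta(a_\kappa,b_\kappa),
\end{aligned}\tag{1}
$$
with $\kappa$ and $\widetilde G$ independent. Throughout, $G_0$ and $G_{00}$ have continuous, strictly positive densities $g_0$ and $g_{00}$ on $\Theta$. Each population has its own $F_i$. Thus we study the semi-HDP itself, without the random partition of populations that Beraha et al. place on top of it.

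Given $\widetilde P=P$, the vectors $\mathbf y_i$ are i.i.d. with density
$$
f_P(\mathbf y)=\sum_{\mathcal B}\mathrm{eppf}(\mathcal B)\prod_{B\in\mathcal B}\int_\Theta\prod_{j\in B}\mathcal N(y_j\mid\theta,\sigma^2\mathrm{Id})\,P(d\theta).\tag{2}
$$
Here $\mathcal B$ ranges over the partitions of $\{1,\dots,N\}$, and $\mathrm{eppf}(\mathcal B)$ is its Chinese restaurant probability with parameter $\alpha$. We assume that
$$\mathbf y_1,\mathbf y_2,\dots\overset{\rm iid}{\sim}f_{P_0}\tag{3}$$
for some probability measure $P_0$ on $\Theta$. Limits are taken as $I\to\infty$, in probability under (3), and $\Pi(\cdot\mid data)$ denotes the posterior. When $N=1$, (1) is an ordinary mixture model whose mixing measure is a contaminated DP.

### 2.2 The identified set

Let $p_0$ be the density of the absolutely continuous part of $P_0$, and define
$$\kappa^*=\max\{\kappa\in[0,1]:\kappa G_0\le P_0\}=\operatorname{ess\,inf}\,(p_0/g_0).$$
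The following is what standard consistency theory provides.

**Proposition 2.1.** *The measure $P_0$ is in the weak support of the prior of $\widetilde P$ given $\kappa$ if and only if $\kappa\le\kappa^*$. For every $\delta>0$, $\Pi(\kappa\ge\kappa^*+\delta\mid data)\to0$.*

Proof: see the Appendix.

To compare weights inside $[0,\kappa^*]$ we need the marginal likelihood
$$Z(\kappa)=\mathbb E\big[e^{\ell(\widetilde P)}\mid\kappa\big],\qquad \ell(P)=\sum_{i=1}^I\log\frac{f_P(\mathbf y_i)}{f_{P_0}(\mathbf y_i)},$$
where the expectation is over $\widetilde G$. Then $BF(\kappa)=Z(\kappa)/Z(0)$ is the Bayes factor of the semi-HDP with weight $\kappa$ against the HDP.

## 3 Theoretical properties of the posterior on an interval

In this section $d=1$. Let $\mu(dx)=dx/(\pi\sqrt{1-x^2})$ be the arcsine law and $T_j$ the Chebyshev polynomials. For a measure $Q$, write
$$t_j(Q)=\int T_j\,dQ,\qquad \Delta_k(Q)=\det\Big(\int T_iT_j\,dQ\Big)_{0\le i,j<k}.$$
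Up to a power of two, $\Delta_k(Q)$ is the Hankel determinant of $Q$.

### 3.1 Joint law of the moments

Gaussian data inform on a mixing measure through its first moments (Lindsay, 1989; Ghosal and van der Vaart, 2001; Wu and Yang, 2020). We therefore begin with the prior law of these moments.

**Proposition 3.1.** *The vector $(t_1(\widetilde G),\dots,t_{2k-1}(\widetilde G))$ has a density $h_k$. Fix $c>0$. As $k\to\infty$,*
$$h_k(t)=\frac{(\gamma/8)^k}{\Delta_k(Q)^2}\exp\Big\{k\int\log g_{00}\,d\mu+o(k)\Big\},\tag{4}$$
*uniformly over probability measures $Q$ on $[-1,1]$ with $Q(dx)\ge c\,dx$, and over almost all $t$ with $\max_j|t_j-t_j(Q)|\le k^{-5}$.*

Proof: see the Appendix.

At least $k$ atoms are needed to match these moments, and Gaussian quadrature is the only way to do it with exactly $k$. Formula (4) is the contribution of that configuration. The proof shows that all the configurations with more atoms change it only by a factor $e^{o(k)}$.

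The size of $\Delta_k$ is given by Szegő's theorem (see Simon, 2011, Chapter 1). If $Q$ is a finite measure on $[-1,1]$ whose absolutely continuous part has density $q$, then
$$\lim_{k\to\infty}\Delta_k(Q)^{1/k}=\frac\pi4\exp\int\log q\,d\mu .\tag{5}$$
The same integral governs large deviations for the uniform distribution on moment spaces (Gamboa and Lozada-Chang, 2004).

### 3.2 The Bayes factor against the HDP

For $0\le\kappa<\kappa^*$, define
$$S(\kappa)=-\int_{-1}^1\log\Big(1-\kappa\,\frac{g_0(x)}{p_0(x)}\Big)\,\mu(dx).$$
Since $0<g_0/p_0\le1/\kappa^*$ almost everywhere, $S$ is finite, continuous and strictly increasing.

**Proposition 3.2.** *Let $d=1$ and $\kappa^*>0$. For every $\bar\kappa<\kappa^*$,*
$$\sup_{0\le\kappa\le\bar\kappa}\Big|\frac{\log\log I}{\log I}\,\log BF(\kappa)-S(\kappa)\Big|\to0 .$$

Proof: see the Appendix.

The limit does not depend on $N$, $\alpha$, $\gamma$, $\sigma$ or $G_{00}$, nor on the singular part of $P_0$. For $0<\kappa<\kappa^*$ the evidence against the HDP diverges, although the HDP has $P_0$ in its support.

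### 3.3 Posterior limit and private tables

**Proposition 3.3.** *Let $d=1$ and let $P_0$ be any probability measure on $[-1,1]$. Then:*

*(a) $\Pi(|\kappa-\kappa^*|>\delta\mid data)\to0$ for every $\delta>0$.*

*(b) If $0\le t<\kappa^*$ and $s<S(\kappa^*-)-S(t)$, then $\Pi(\kappa\le t\mid data)\le I^{-s/\log\log I}$ with probability tending to one.*

*(c) In the food court representation, the posterior of the proportion of private tables also concentrates at $\kappa^*$.*

Proof: see the Appendix.

For example, let $G_0$ be uniform and let $P_0$ have density $(1+bx)/2$, with $0\le b\le1$. Then $\kappa^*=1-b$ and
$$S(\kappa)=\log\frac{1+\sqrt{1-b^2}}{1-\kappa+\sqrt{(1-\kappa)^2-b^2}} .$$
For every $b$, the true mixing measures are independent and have no atoms in common. Yet the posterior seats a proportion $b$ of the tables in the shared area, and for $b=1$ it drives $\kappa$ to the HDP value. In this regime $\kappa$ measures how well $G_0$ was chosen, and it should not be read as an estimate of how rarely atoms are shared.

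## 4 A different answer on the square

Proposition 3.3 might suggest a general principle of parsimony, by which the fixed component always receives as much mass as it can. We now show that there is no such principle.

Let $d=2$. For $a=(a_1,a_2)\in\mathbb N^2$, put $|a|=a_1+a_2$. Let $L_a$ be the product of the Legendre polynomials of degrees $a_1$ and $a_2$, normalized to have supremum one. Take $U_a$ i.i.d. uniform on $[-1,1]$ and set
$$g_0=\frac14\Big(1+\sum_{a\ne0}12^{-|a|}U_aL_a\Big).\tag{6}$$
Every realization is a continuous probability density with values in $[0.2,0.3]$. The sequence $U$ is drawn once and is then a known part of the prior.

**Proposition 4.1.** *Let $d=2$, let $G_0$ be given by (6), and let $G_{00}$ be either fixed or equal to $G_0$. Fix $\kappa_0\in[0,1)$ and a probability measure $Q=r\cdot(\mu\otimes\mu)$, where $r$ is a polynomial that is strictly positive on $\Theta$. Let*
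$$P_0=\kappa_0G_0+(1-\kappa_0)Q .$$
*Then $\kappa^*\ge\kappa_0+\frac13(1-\kappa_0)\min_\Theta r>\kappa_0$. Nevertheless, for almost every $U$,*
$$\Pi\big(|\kappa-\kappa_0|>I^{-1/300}\mid data\big)\to0 .$$

Proof: see the Appendix.

There are about $M^2/2$ moments of degree less than $M$, and each atom carries three parameters, so a parameter count calls for about $M^2/6$ atoms. The product arcsine law needs only about $M^2/8$, by the cubature formulas of Morrow and Patterson (1978). The prior rewards this saving so strongly that the posterior finds the weight at which the remainder is $Q$. The randomization in (6) ensures that no other weight enjoys a comparable saving. We have not optimized the exponent $1/300$.

These examples are not isolated. Take $\kappa_0=0$ and let $r$ range over the normalized positive polynomials with rational coefficients. It follows that, for almost every $U$, the measures $P_0$ for which the conclusion of Proposition 3.3(a) fails are dense in total variation among the absolutely continuous probability measures.

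## 5 Discussion

We have shown that the posterior of the semi-HDP weight can concentrate even though the likelihood only confines it to an interval. For Gaussian location mixtures on $[-1,1]$ the limit is always the upper endpoint. The evidence that selects it accumulates very slowly, so the Beta prior can be expected to matter for realistic values of $I$. On the square, the limit can be set by the cubature properties of the remainder. In both cases the selection within the identified set comes from the fine structure of the DP prior.

Several questions remain open. We do not know the limit for a typical $P_0$ on the square, nor whether the bound in Proposition 3.3(b) is sharp. Our proofs do not cover growing population sizes, a random partition of the populations, or the location-scale kernel used in the applications of Beraha et al. (2021). That kernel has a two-dimensional parameter, so Proposition 4.1 gives a reason not to assume that the one-dimensional answer extends to it.

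## Appendix A: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $I$, $k$, $j$, $P$ or $\kappa$. We write $Q(p)=\int p\,dQ$.

### Auxiliary results

**Removing atoms from a DP.** Given a set of $k$ atoms of $\widetilde G$, write $\widetilde G=\nu+sG'$. Here $\nu=\sum_{i\le k}w_i\delta_{x_i}$ collects those atoms, $s=1-\sum_i w_i$, and $G'$ is a probability measure. For $\Phi\ge0$,
$$
\mathbb E\sum_{\text{sets of }k\text{ atoms}}\Phi(\nu,G')=\frac{\gamma^k}{k!}\int\mathbb E\,\Phi(\nu,G')\;s^{\gamma-1}\prod_{i=1}^k\frac{g_{00}(x_i)}{w_i}\,dw_i\,dx_i .\tag{7}
$$
On the right, $G'\sim\mathcal D_{\gamma G_{00}}$, and the integral is over $x_i\in\Theta$, $w_i>0$, $s>0$. This is the Palm formula of the DP (see Watterson, 1976). It follows on dividing the density of the first $k$ stick-breaking weights by the probability of picking $k$ given atoms, in order, by size-biased sampling. Note that at most one set of $k$ atoms satisfies $\min_iw_i>s$.

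**Two scales of norms.** For a finite signed measure $\xi$ on $\Theta$, let $m_a(\xi)=\int\theta^a\,\xi(d\theta)$, $a\in\mathbb N^d$. For $b>0$ put
$$\|\xi\|_b^2=\sum_a\frac{(b/\sigma^2)^{|a|}}{a!}\,m_a(\xi)^2,\qquad\|\xi\|=\|\xi\|_{9N}.$$
Each of these norms is bounded on differences of probability measures. Hölder's inequality therefore gives, for all $b,\epsilon>0$,
$$\|P-P_0\|_b\ge c_{b,\epsilon}\|P-P_0\|^{1+\epsilon}.\tag{8}$$

Let $\varphi$ be the $\mathcal N(0,\sigma^2\mathrm{Id})$ density on $\mathbb R^{Nd}$. If $R=\sum_jR^{(j)}$ is the expansion of $R\in L^2(\varphi)$ into Hermite polynomials of total degree $j$, put
$$|R|_\lambda^2=\sum_j\lambda^j\|R^{(j)}\|^2_{L^2(\varphi)} .$$
This norm is multiplicative over functions of disjoint sets of coordinates. Integrating out coordinates with respect to $\varphi$ does not increase it. Define
$$E_B\xi(\mathbf y)=\int\prod_{j\in B}e^{(\theta\cdot y_j-|\theta|^2/2)/\sigma^2}\,\xi(d\theta).$$
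The Hermite generating function gives $|E_B\xi|_\lambda=\|\xi\|_{\lambda|B|}$. By (2),
$$R_P:=f_P/\varphi=\sum_{\mathcal B}\mathrm{eppf}(\mathcal B)\prod_{B\in\mathcal B}E_BP,\qquad R_P^{\pm1}\le e^{C(1+|\mathbf y|)} .$$
Write $R_0=R_{P_0}$. The derivative of $P\mapsto R_P$ at $P_0$ is
$$A\xi=\sum_{\mathcal B}\mathrm{eppf}(\mathcal B)\sum_{B\in\mathcal B}E_B\xi\prod_{B'\in\mathcal B\setminus\{B\}}E_{B'}P_0 .$$
Expanding the products, we obtain for $\xi=P-P_0$
$$|R_P-R_0|_9+|A\xi|_9\le C\|\xi\|,\qquad|R_P-R_0-A\xi|_9\le C\|\xi\|^2 .\tag{9}$$
Finally, let $\|\cdot\|_*$ be the norm of $L^2(f_{P_0})$, and put $\chi(R)=\|R/R_0\|_*$. Thus $\chi(R)^2=\int R^2\varphi/R_0$.

**Lemma A.1.** *Write $\xi=P-P_0$.*

*(a) For each $\eta\in(0,1/2)$, with probability tending to one, $\ell(P)\le-I^\eta$ for all $P$ with $\|\xi\|\ge I^{-1/2+\eta}$.*

*(b) Uniformly over $\|\xi\|\le I^{-2/5}$,*
$$\ell(P)=\sum_{i=1}^I\frac{A\xi}{R_0}(\mathbf y_i)-\frac I2\chi(A\xi)^2+o_p(1).$$
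*Moreover, $\ell(P)=O_p(1)$ uniformly over $\|\xi\|\le CI^{-1/2}$.*

*Proof.* Let $\mathcal H$ be the Hilbert space with norm $|\cdot|_9$. By Mehler's formula, evaluation at $\mathbf y$ is a functional on $\mathcal H$ with squared norm $Ce^{|\mathbf y|^2/(10\sigma^2)}$. Hence $\int R^2R_0^{\pm1}\varphi\le C|R|_9^2$. Also $(R/R_0)(\mathbf y)=\langle R,\Psi(\mathbf y)\rangle_{\mathcal H}$, where $|\Psi|_9^4$ is integrable under $f_{P_0}$.

Put $z_i=(R/R_0)(\mathbf y_i)$. Apply Chebyshev's inequality to the centered sums of $\Psi(\mathbf y_i)$ and of $\Psi(\mathbf y_i)^{\otimes2}$, and Markov's inequality to the sums of $|\Psi(\mathbf y_i)|_9^3$ and $|\Psi(\mathbf y_i)|_9^4$. Uniformly over $R\in\mathcal H$ with $\int R\varphi=0$, this gives
$$
\begin{aligned}
\Big|\sum_iz_i\Big|&\le O_p(\sqrt I)\,|R|_9, &\qquad \Big|\sum_iz_i^2-I\chi(R)^2\Big|&\le O_p(\sqrt I)\,|R|_9^2,\\
\sum_i|z_i|^3&\le O_p(I)\,|R|_9^3, &\qquad \max_i|z_i|&\le O_p(I^{1/4})\,|R|_9 .
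\end{aligned}\tag{10}
$$
Take $R=R_P-R_0$, so that $\ell(P)=\sum_i\log(1+z_i)$. A second-order expansion, with (9) and (10), gives the formula in (b) with error $O_p(\sqrt I\|\xi\|^2+I\|\xi\|^3)$. The last claim in (b) follows from the same bounds.

For (a), integrating out all observations but the first gives $|R|_1\ge\|\xi\|_1$. By Cauchy–Schwarz,
$$|R|_1^2\le\chi(R)\Big(\int R^2R_0\varphi\Big)^{1/2}\le C\chi(R)\|\xi\| .$$
So (8) yields $\chi(R)\ge c\|\xi\|^{1+\eta/4}$. With probability tending to one, $1+z_i\le W:=e^{C\sqrt{\log I}}$ for all $i$ and $P$. Since $\log(1+z)\le z-z^2/(2W^2)$ when $0<1+z\le W$,
$$\ell(P)\le O_p(\sqrt I)\|\xi\|-\frac{cI\|\xi\|^{2+\eta/2}-O_p(\sqrt I)\|\xi\|^2}{2W^2}.$$
If $\sqrt I\|\xi\|\ge I^\eta$, the term containing $c$ dominates the other two, and its size is at least $I^{7\eta/4-o(1)}$. $\square$

**Lemma A.2.** *Let $d=1$ and $\omega_j=2^{-j}(N/\sigma^2)^{j/2}/\sqrt{j!}$. There are centered functions $v_1,v_2,\dots\in L^2(f_{P_0})$ such that, for every $\xi$ of total mass zero,*
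$$A\xi/R_0=\sum_{j\ge1}t_j(\xi)v_j$$
*pointwise and in $L^2(f_{P_0})$. For every bounded sequence $t$ and every $j\ge1$,*
$$\|v_j\|_*\le e^{C\sqrt j}\omega_j,\qquad\Big\|\sum_it_iv_i\Big\|_*\ge e^{-C\sqrt j}\omega_j|t_j| .\tag{11}$$
*Moreover, $\chi(A\xi)\ge c\|\xi\|_{N/2}$.*

*Proof.* Let $0<\epsilon\le1$. The hypercontractive inequality of Nelson (1973) states that $\|R\|_{L^{2+\epsilon}(\varphi)}\le|R|_{1+\epsilon}$. Combined with Hölder's inequality and $R_0^{\pm1}\le e^{C(1+|\mathbf y|)}$, it gives $\int R^2R_0^{\pm1}\varphi\le e^{C/\epsilon}|R|_{1+\epsilon}^2$. Using also $|\int RR'\varphi|\le\chi(R)(\int R'^2R_0\varphi)^{1/2}$ and duality, we get
$$e^{-C/\epsilon}|R|_{1/(1+\epsilon)}\le\chi(R)\le e^{C/\epsilon}|R|_{1+\epsilon}.\tag{12}$$

Next we claim that, uniformly in $\lambda\in[1/2,2]$,
$$c\|\xi\|_{\lambda N}\le|A\xi|_\lambda\le C\|\xi\|_{\lambda N}.\tag{13}$$
The upper bound is immediate, and so is the case $N=1$. For $N\ge2$, isolating the partition with one block gives
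$$|A\xi|_\lambda\ge c\|\xi\|_{\lambda N}-C\|\xi\|_{\lambda(N-1)}.$$
Since $\xi$ has mass zero, integrating out all observations but the first turns $A\xi$ into $E_{\{1\}}\xi$. So $|A\xi|_\lambda\ge\|\xi\|_\lambda$. A termwise comparison gives $\|\xi\|_{\lambda(N-1)}\le\delta\|\xi\|_{\lambda N}+C_\delta\|\xi\|_\lambda$ for every $\delta>0$. Taking $\delta$ small proves (13).

Now put $\beta=b/\sigma^2$ and $\omega_j(b)=2^{-j}\beta^{j/2}/\sqrt{j!}$. The formulas converting between powers and Chebyshev polynomials give
$$|t_j(\xi)|\le\sum_{l\le j/2}2^{j-2l}\binom{j-l}{l}|m_{j-2l}(\xi)|,\qquad|m_j(\xi)|\le2^{1-j}\sum_{l\le j/2}\binom jl|t_{j-2l}(\xi)| .$$
Use $(j-l)!^2\le j!\,(j-2l)!\le4^l(j-l)!^2$ and sum over $l$. This gives
$$e^{-\beta/4}\omega_j(b)|t_j(\xi)|\le\|\xi\|_b\le2e^{\beta/2}\sum_i\omega_i(b)|t_i(\xi)| .\tag{14}$$

Let $\psi_j=2T_j\cdot\mu$, so that $t_i(\psi_j)=\delta_{ij}$, and set $v_j=A\psi_j/R_0$. By (14), $\xi=\sum_jt_j(\xi)\psi_j$ in the norm $\|\cdot\|$. Hence the series for $A\xi$ converges in $\mathcal H$, which proves the expansion. Combining (12)–(14) with $\epsilon=j^{-1/2}$ gives (11), first for finite sums and then by passing to the limit. The last claim follows from (12) and (13) with $\epsilon=1$. $\square$

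### Proof of Proposition 2.1

Since $\mathcal D_{\gamma G_{00}}$ has full weak support, the support of $\widetilde P$ given $\kappa$ is the closed set $\{P:P\ge\kappa G_0\}$. This proves the first claim.

The Beta prior charges every neighborhood of zero, so $\widetilde P$ has full weak support. The map $P\mapsto\|P-P_0\|$ is weakly continuous, and
$$KL(f_{P_0},f_P)\le\chi(R_P-R_0)^2\le C\|P-P_0\|^2 .$$
Thus $f_{P_0}$ is in the Kullback–Leibler support of the prior. By the theorem of Schwartz (1965), the posterior of $f_{\widetilde P}$ is weakly consistent. The map $P\mapsto f_P$ is continuous and injective on a compact space, so the posterior of $\widetilde P$ is weakly consistent as well. Finally, $\{P:P\ge(\kappa^*+\delta)G_0\}$ is closed and does not contain $P_0$. $\square$

### Proof of Proposition 3.1

*A change of variables.* For $\nu=\sum_{i\le k}w_i\delta_{x_i}$,
$$\Delta_k(\nu)=2^{(k-1)(k-2)}\prod_iw_i\prod_{i<j}(x_i-x_j)^2 .\tag{15}$$
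On $x_1<\dots<x_k$, the map $(w,x)\mapsto(t_0(\nu),\dots,t_{2k-1}(\nu))$ is injective. Its Jacobian is a confluent Vandermonde determinant, with modulus
$$2^{(2k-1)(k-1)}\prod_iw_i\prod_{i<j}(x_i-x_j)^4=\frac{8^{k-1}\Delta_k(\nu)^2}{\prod_iw_i}.$$
For fixed $G'$, the further change to $s=1-t_0(\nu)$ and $t_j=t_j(\nu)+s\,t_j(G')$, $1\le j<2k$, has Jacobian of modulus one.

Given $t$, let $\Lambda$ be the linear functional on polynomials of degree less than $2k$ with $\Lambda(1)=1$ and $\Lambda(T_j)=t_j$. For a property $\mathcal E$ of the pair $(\nu,G')$, define
$$h_{\mathcal E}(t)=\gamma^k8^{1-k}\,\mathbb E\int_0^1\frac{\prod_ig_{00}(x_i)}{\Delta_k(\nu)^2}\,\mathbb 1_{\mathcal E}\;s^{\gamma-1}ds .\tag{16}$$
Here $\nu$ is the $k$-atomic measure on $[-1,1]$ that represents $\Lambda-sG'$, and the integrand is zero if there is none. By (7), $h_{\mathcal E}$ is the density of the law of the moment vector, weighted by the number of sets of $k$ atoms with property $\mathcal E$. If at least one set always has the property, then $h_k$ exists and $h_k\le h_{\mathcal E}$. If at most one does, then $h_k\ge h_{\mathcal E}$.

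*Two estimates.* Let $p$ have degree less than $2k$ and be nonnegative on $[-1,1]$. Markov's inequality for polynomials gives
$$\max p\le Ck^2\int p\,dx\le Ck^2Q(p).$$
The Chebyshev coefficients of $p$ are at most $2\max p$ in modulus. So, for $t$ as in the statement and any measure $\tau$ of mass at most $k^{-4}$,
$$(\Lambda-\tau)(p)=(1+O(k^{-2}))\,Q(p),\qquad\Delta_k(\Lambda-\tau)=(1+O(k^{-1}))\,\Delta_k(Q).\tag{17}$$
The second relation follows by applying the first to squares.

Next, $\Delta_k(Q)\ge e^{-Ck}$, by comparison with Lebesgue measure and (5). Suppose that $\Delta_k(\nu)\ge5^{-k}\Delta_k(Q)$. Since $w_i\le1$, (15) gives $\prod_{i<j}(x_i-x_j)^2\ge2^{-k^2}e^{-Ck}$. The interval has logarithmic capacity $1/2$, so any sequence of such configurations is asymptotically Fekete, and its empirical measures converge weakly to $\mu$ (Saff and Totik, 1997). Uniformly over these configurations, therefore,
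$$\prod_ig_{00}(x_i)=\exp\Big\{k\int\log g_{00}\,d\mu+o(k)\Big\}.\tag{18}$$

*Lower bound.* Take $\mathcal E=\{\min_iw_i>s\}$ and restrict (16) to $s\le k^{-4}$. By (17), $\Lambda-sG'$ is strictly positive on the nonzero nonnegative polynomials of degree less than $2k$. It is therefore represented by a Gaussian quadrature $\nu$ with $k$ interior nodes (Karlin and Studden, 1966). If $l_i$ are the Lagrange polynomials of these nodes, then
$$w_i=\nu(l_i^2)\ge\tfrac12Q(l_i^2)\ge ck^{-2}>s,$$
so $\mathcal E$ holds. Now (17), (18) and $\int_0^{k^{-4}}s^{\gamma-1}ds=e^{o(k)}$ give the lower bound in (4).

*Upper bound.* Let $\mathcal E$ be the property that $\nu$ maximizes $\Delta_k$ among all sets of $k$ atoms of $\nu+sG'$. A maximizer always exists, because by the Cauchy–Binet formula these values sum to $\Delta_k(\widetilde G)<\infty$.

Let $G''$ consist of the first $H$ stick-breaking atoms of $G'$, where $H$ is the first index at which the remaining mass is at most $k^{-4}$. Then $H-1$ is Poisson with mean $4\gamma\log k$. Apply (17) with $\tau=s(G'-G'')$, and then Cauchy–Binet. On $\mathcal E$,
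$$\tfrac12\Delta_k(Q)\le\Delta_k(\nu+sG'')\le\binom{k+H}{k}\Delta_k(\nu).$$
The inequality $\binom{k+H}k\le(1-x)^{-k}x^{-H}$, with $x=k^{-1/4}$, yields
$$\Delta_k(\nu)^{-2}\le e^{O(k^{3/4})}\,k^{H/2}\,\Delta_k(Q)^{-2}.$$
For $0<b<1$ we have $\mathbb E\,k^{bH}=k^b\exp\{4\gamma(k^b-1)\log k\}=e^{o(k)}$.

On $\{H\le k\}$ the binomial coefficient is at most $4^k$, so (18) applies. This part of (16) is therefore at most the right side of (4). On $\{H>k\}$ we use $\prod_ig_{00}(x_i)\le C^k$ and
$$\mathbb E[k^{H/2};H>k]\le k^{-k/4}\,\mathbb E\,k^{3H/4}=k^{-k/4}e^{o(k)},$$
so this part is negligible. $\square$

### Proof of Proposition 3.2

All estimates below are uniform in $\kappa\le\bar\kappa$.

*Step 1: three ranges of moments.* Let $M$ be the largest $j$ with $\sqrt I\omega_j\ge1$. By Stirling's formula, $M\sim\log I/\log\log I$. Choose odd integers $M_-<M<M_+$, each at distance $K\sqrt M/\log M+O(1)$ from $M$, where $K$ is a large constant. Since $\omega_{j+1}/\omega_j$ is a constant multiple of $(j+1)^{-1/2}$,
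$$\log(\sqrt I\omega_{M_\pm})=\mp(K/2+o(1))\sqrt M .$$
Call the indices $j\le M_-$ *low*, those with $M_-<j\le M_+$ *middle*, and the others *high*. Put $u(t)=\sqrt I\sum_jt_jv_j$. For $K$ large enough and all large $I$, (11) gives
$$
\max_{j\text{ low}}|t_j|\le e^{-\sqrt M}\|u(t)\|_*,\qquad
\sqrt I\sum_{j\text{ middle}}\|v_j\|_*\le e^{C_1\sqrt M},\qquad
\sqrt I\sum_{j\text{ high}}\|v_j\|_*\le e^{-\sqrt M}.\tag{19}
$$
Set $\varepsilon=e^{-(C_1+1)\sqrt M}$. Moving each middle coordinate by at most $\varepsilon$ moves $u(t)$ by at most $e^{-\sqrt M}$. The middle range is narrow enough that
$$\varepsilon^{M_+-M_-}=e^{-O(M/\log M)}=e^{-o(M)} .\tag{20}$$

*Step 2: a Gaussian likelihood.* Orthonormalize $v_1,\dots,v_{M_+}$, in this order, to obtain $e_1,\dots,e_{M_+}$. Put $\mathbb G(u)=I^{-1/2}\sum_iu(\mathbf y_i)$ and
$$\zeta=\sum_{j\le M_+}\mathbb G(e_j)e_j=\zeta'+\zeta'',$$
where $\zeta'$ collects the low terms. Each $\mathbb G(e_j)$ has second moment one. So $\|\zeta\|_*^2=O_p(M)$ and $\|\zeta''\|_*^2=o_p(M)$, and we may work on the event $\|\zeta\|_*\le M$.

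On the span of the $e_j$ we have $\mathbb G(u)=\langle\zeta,u\rangle_*$. By (19), $\sqrt I\sum_{j\text{ high}}|\mathbb G(v_j)|=O_p(e^{-\sqrt M})$. Write $u_P=u(t(P-P_0))$, and note that $|t_j(P-P_0)|\le2$. Lemma A.1(b) becomes
$$\ell(P)=\tfrac12\|\zeta\|_*^2-\tfrac12\|u_P-\zeta\|_*^2+o_p(1),$$
uniformly over $\|P-P_0\|\le I^{-2/5}$. For all other $P$, Lemma A.1(a) gives $\ell(P)\le-I^{1/10}$, while Lemma A.2 and (8) give $\|u_P\|_*\ge I^{1/12}$. Consequently,
$$
Z(\kappa)=e^{\|\zeta\|_*^2/2+o_p(1)}\big\{J(\kappa)+O_p(e^{-I^{1/10}})\big\},\qquad
J(\kappa)=\mathbb E\big[e^{-\|u_{\widetilde P}-\zeta\|_*^2/2}\mid\kappa\big].\tag{21}
$$

*Step 3: the prior density.* Let $Q_\kappa=(P_0-\kappa G_0)/(1-\kappa)$. Then $Q_\kappa\ge(\kappa^*-\bar\kappa)G_0$ and $\widetilde P-P_0=(1-\kappa)(\widetilde G-Q_\kappa)$. By Proposition 3.1, on the cube $\max_j|t_j|\le(1-\bar\kappa)k^{-5}$ the vector $(t_j(\widetilde P-P_0))_{1\le j<2k}$ has density
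$$\frac{(1-\kappa)(\gamma/8)^k}{\Delta_k(P_0-\kappa G_0)^2}\exp\Big\{k\int\log g_{00}\,d\mu+o(k)\Big\}.$$
By (5),
$$k^{-1}\log\Delta_k(P_0-\kappa G_0)\to\log(\pi/4)+\int\log p_0\,d\mu-S(\kappa).$$
The integral is finite, since $p_0$ is integrable and bounded below and the arcsine density is in $L^{3/2}$. The convergence is uniform on $[0,\bar\kappa]$, because the left side is monotone in $\kappa$ and the limit is continuous. Hence, both for $2k-1=M_-$ and for $2k-1=M_+$, the density on the cube equals
$$\exp\{M(c_0+S(\kappa))+o(M)\},\tag{22}$$
where the real number $c_0$ does not depend on $\kappa$.

*Step 4: integration.* Let $t'$ denote the vector of low coordinates, and put
$$V=\int_{\mathbb R^{M_-}}e^{-\|u(t')\|_*^2/2}\,dt' .$$
By Hadamard's inequality, $V\ge(C\sqrt I)^{-M}\ge e^{-M^3}$.

For a lower bound on $J(\kappa)$, keep only the region where $\|u(t')-\zeta'\|_*\le M$ and all middle coordinates lie in $[-\varepsilon,\varepsilon]$. By (19), this region is inside the cube of dimension $M_+$, and on it
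$$\|u_{\widetilde P}-\zeta\|_*^2=\|u(t')-\zeta'\|_*^2+\|\zeta''\|_*^2+o(1).$$
The Gaussian integral over these $t'$ equals $V\Pr(\chi^2_{M_-}\le M^2)\ge V/2$. Using (20) and (22),
$$J(\kappa)\ge V\exp\{M(c_0+S(\kappa))-o_p(M)\}.$$

For an upper bound, the region $\|u_{\widetilde P}-\zeta\|_*>M^2$ contributes at most $e^{-M^4/2}$, which is negligible. Elsewhere, (19) places $t'$ in the cube of dimension $M_-$. Round the middle coordinates to a grid of mesh $\varepsilon$ in $[-2,2]$, which by (20) has $e^{o(M)}$ points $t''$ in all. Then
$$e^{-\|u_{\widetilde P}-\zeta\|_*^2/2}\le2\sum_{t''}e^{-\|u(t')+u(t'')-\zeta\|_*^2/2}.$$
Each summand has integral at most $V$ over $t'\in\mathbb R^{M_-}$. By (22), $J(\kappa)\le V\exp\{M(c_0+S(\kappa))+o(M)\}$.

The error term in (21) is negligible compared with these bounds. Since $V$, $c_0$ and $\zeta$ do not depend on $\kappa$, we conclude that $\log BF(\kappa)=MS(\kappa)+o_p(M)$. $\square$

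### Proof of Proposition 3.3

For (b), choose $t<\kappa_1<\kappa_2<\kappa^*$ with $S(\kappa_1)-S(t)>s$. Then
$$\Pi(\kappa\le t\mid data)\le\frac{\sup_{\kappa\le t}BF(\kappa)}{\Pr(\kappa_1\le\kappa\le\kappa_2)\,\inf_{\kappa_1\le\kappa\le\kappa_2}BF(\kappa)},$$
and Proposition 3.2 applies. Part (a) follows from (b) and Proposition 2.1, since $S$ is strictly increasing. When $\kappa^*=0$, Proposition 2.1 alone suffices.

For (c), suppose there are $n$ tables, of which $n_1$ are private. The full conditional of $\kappa$ is $Beta(a_\kappa+n_1,b_\kappa+n-n_1)$. Each population occupies at least one table, so $n\ge I$. Thus $\mathbb E[(\kappa-n_1/n)^2\mid data]\le C/I$, and (c) follows from (a). $\square$

### Proof of Proposition 4.1

The density of $Q$ is at least $\min r/\pi^2$, and $g_0\le0.3$. This gives the bound on $\kappa^*$.

In this proof, $M$ is the smallest integer such that $4\sum_{|a|\ge M}(9N/\sigma^2)^{|a|}/a!\le1/I$. Again $M\sim\log I/\log\log I$, so $e^{O(M)}=I^{o(1)}$. Let $\mathcal A=\{a:1\le|a|<M\}$ and
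$$\tau_a=I^{-1/2}\sqrt{a!}\,(18N/\sigma^2)^{-|a|/2}=I^{-(1-|a|/M)/2+o(1)},$$
where the second expression holds uniformly on $\mathcal A$ by Stirling's formula. We will use that, for fixed $x\in(0,1]$,
$$\sum_{a\in\mathcal A}\tfrac12\big(x-|a|/M\big)_+=\big(x^3/12+o(1)\big)M^2 .\tag{23}$$

*Step 1: weights away from $\kappa_0$ put little prior mass near $P_0$.* Let $\eta=1/300$ and
$$\Omega_I=\big\{|\kappa-\kappa_0|>I^{-\eta},\ \|\widetilde P-P_0\|\le I^{-1/2+\eta}\big\}.$$
On $\Omega_I$, for all $a\in\mathcal A$,
$$\big|(\kappa-\kappa_0)m_a(G_0)+(1-\kappa)m_a(\widetilde G)-(1-\kappa_0)m_a(Q)\big|\le\tau_aI^{\eta+o(1)} .\tag{24}$$
Condition on $\kappa$ and on the stick-breaking weights of $\widetilde G$. Let $H$ be the first index at which the remaining mass is at most $1/I$. Then (24) remains true when $\widetilde G$ is replaced by its first $H$ atoms. The joint density of their locations is at most $C^H$, whatever the value of $U$, so we may fix these locations and integrate over $U$ first.

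By orthogonality of the Legendre polynomials, $m_a(G_0)$ equals $c_aU_a$ plus a function of the $U_{a'}$ with $|a'|<|a|$, where $c_a\ge e^{-C|a|}$. Proceeding by increasing degree, (24) confines each $U_a$ to an interval of length $\tau_aI^{2\eta+o(1)}$ determined by the preceding variables.

Since $H-1$ is Poisson with mean $\gamma\log I$, we have $\mathbb E(4C)^H=I^{O(1)}$. Using $|\mathcal A|\sim M^2/2$ and (23), the prior probability of $\Omega_I$ satisfies
$$\mathbb E_U\,\Pi(\Omega_I)\le I^{-(1/12-\eta-o(1))M^2}=I^{-(0.08-o(1))M^2}.$$
By Markov's inequality and the Borel–Cantelli lemma, for almost every $U$ and all large $I$,
$$\Pi(\Omega_I)\le I^{-0.0795M^2}.\tag{25}$$
Fix such a $U$ from now on.

*Step 2: a crude lower bound on the density of the moments.* We claim that, for some $\varepsilon=e^{-CM}$, the law of $(m_a(\widetilde G-Q))_{a\in\mathcal A}$ dominates $e^{-O(M^3)}$ times Lebesgue measure on $[-\varepsilon,\varepsilon]^{\mathcal A}$.

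Let $z_1,\dots,z_{M^2}$ be the product grid of the zeros of $T_M$. Once $M\ge\deg r$, the weights $r(z_i)/M^2$ reproduce $m_a(Q)$ for all $a\in\{0,\dots,M-1\}^2$. The square matrix $(z_i^a)$ has an inverse of norm $e^{O(M)}$. This follows from the discrete orthogonality of the Chebyshev polynomials, whose coefficients are $e^{O(M)}$.

Take the constant in $\varepsilon$ large. Let $|x_i-z_i|\le\varepsilon$ and $s\le\varepsilon$, and let $G'$ be any probability measure. Let the numbers $b_a$ satisfy $b_0=1$ and $|b_a-m_a(Q)|\le\varepsilon$. By a perturbation of the system just described, the equations
$$\sum_iw_ix_i^a=b_a-s\,m_a(G'),\qquad a\in\{0,\dots,M-1\}^2,$$
have a unique solution, and it satisfies $w_i\ge c/M^2>s$.

Apply (7) with $k=M^2$, and change variables from $w$ to $(s,(b_a)_{a\ne0})$. The Jacobian $|\det(x_i^a)|$ is at most $M^{M^2}$ by Hadamard's inequality. So the density of $(b_a)_{a\ne0}$ on this cube is at least $(c\varepsilon^2/M)^{M^2}\varepsilon^\gamma$. Integrating out the coordinates outside $\mathcal A$ proves the claim.

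*Step 3: a cubature formula with few nodes.* We recall the construction behind the formulas of Morrow and Patterson (1978). Let $k=\lceil(M+\deg r)/2\rceil$. Give equal weight to the points $(\cos(\pi i/k),\cos(\pi j/k))$, where $(i,j)$ ranges over the subgroup of $\mathbb Z_{2k}^2$ on which $i+j$ is even.

The only characters that are trivial on this subgroup are $(0,0)$ and $(k,k)$. Hence $T_{a_1}\otimes T_{a_2}$ averages to zero whenever $0<|a|<2k$, and the rule is exact for $\mu\otimes\mu$ in degrees less than $2k$. Multiplying its weights by $r$ gives a rule that is exact for $Q$ in degrees less than $M$. It has $K=M^2/8+O(M)$ distinct nodes. Its weights, and the distances between its nodes, are at least $c/M^2$.

*Step 4: the prior mass near $\kappa_0$.* Put $\rho=I^{-1/16}$ and $\rho'=\rho\varepsilon/M^4$. Apply (7) with $K$ atoms, writing $\widetilde G=(1-s)\bar\nu+sG'$ with $\bar\nu$ a probability measure. Require that $s\in[\rho/2,\rho]$, and that the locations and the first $K-1$ weights of $\bar\nu$ lie within $\rho'$ of those of the cubature formula. Then $\min_iw_i>s$, so no realization of $\widetilde G$ is counted twice. The mass of this region in (7) is at least
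$$(c\rho')^{3K}\rho^\gamma=I^{-(3/128+o(1))M^2}.$$

On this region, $|m_a(\bar\nu-Q)|\le CM^2\rho'\le\rho\varepsilon/8$ for $a\in\mathcal A$. The condition $|m_a(\widetilde G-Q)|\le\tau_a$ therefore asks that $m_a(G'-Q)$ lie in an interval of half-length $\tau_a/s$, centered within $\varepsilon/4$ of zero. This interval meets $[-\varepsilon,\varepsilon]$ in a set of length at least $\varepsilon\min(1,\tau_a/\rho)$. Apply Step 2 to $G'$, and use (23) with $x=7/8$. The probability that all these conditions hold is at least
$$e^{-O(M^3)}\prod_{a\in\mathcal A}\min(1,\tau_a/\rho)=I^{-(343/6144+o(1))M^2}.$$

When they hold, the definitions of $M$ and $\tau_a$ give $\|\widetilde G-Q\|^2\le4/I$. Moreover,
$$\widetilde P-P_0=(1-\kappa_0)(\widetilde G-Q)+(\kappa-\kappa_0)(G_0-\widetilde G),$$
and the event $|\kappa-\kappa_0|\le1/I$ has prior probability at least $I^{-C}$. Since $3/128+343/6144=487/6144<0.0793$, for all large $I$,
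$$\Pi\big(\|\widetilde P-P_0\|\le CI^{-1/2}\big)\ge I^{-0.0793M^2}.\tag{26}$$

*Step 5: conclusion.* By Lemma A.1(b) and (26),
$$\int e^{\ell}\,d\Pi\ge e^{-O_p(1)}I^{-0.0793M^2}.$$
Under (3), $\int_{\Omega_I}e^\ell\,d\Pi$ has expectation $\Pi(\Omega_I)$, so it is $O_p(I^{-0.0795M^2})$ by (25). By Lemma A.1(a), the rest of the event $\{|\kappa-\kappa_0|>I^{-\eta}\}$ contributes at most $e^{-I^\eta}$, with probability tending to one. Both contributions are negligible compared with $\int e^\ell\,d\Pi$. $\square$
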